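# The Error Curve of Large Neural Networks: Tail Law and Exact Double Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

The test error of a regularized neural network often falls for a second time when the network becomes large. Norm-based bounds show that this error stays bounded, but they do not say how fast it falls. We determine the rate for global minimizers of the least squares loss with weight decay over two-layer ReLU networks. Both layers are trained, the inputs are high-dimensional Gaussian vectors, and the number $p$ of weights is proportional to the sample size $n$. Firstly, below an explicit critical weight decay $\lambda_c$, the truncated mean squared error has order $\min\{p/n,n/p\}$, with explicit constants in the tail. Secondly, as $\lambda$ increases to $\lambda_c$, the whole curve is asymptotic to
$$\sigma^2\Big(1-\frac{\lambda}{\lambda_c}\Big)^2\frac{\rho_*np}{(p+\rho_*n)^2},\qquad \rho_*=\frac{(\pi-2)\,\Gamma(1/4)^2}{8\pi\,\Gamma(3/4)^2}=0.3976\ldots,$$
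where $\sigma^2$ is the noise variance. The width constraint makes the problem nonconvex. We handle it by a decoupling inequality, which shows that neurons that fit the noise efficiently cannot cancel one another on new data.

## 1 Introduction

Neural networks are routinely fitted with as many parameters as observations, or more. When the test error is plotted against the number of neurons, it often falls, rises to a peak and falls again; see Advani and Saxe (2017), Belkin et al. (2019) and Nakkiran et al. (2019).

Zhan and Xia (2024) single out the last part of this curve. Their simulations, with input dimension $d=32$ and $n=1024$, show a decreasing tail, and a peak whose presence depends on the strength of regularization. They explain the tail by an upper bound with two terms. One is an approximation error that decreases with the width. The other is a generalization error that the penalty keeps bounded.

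Such a bound cannot produce a peak. Moreover, its first term is negligible once the network can represent the regression function, which may happen long before the tail begins. This leaves the following question.

> *How fast does the tail of the error curve decrease, and what makes it decrease when the regression function is already representable?*

We answer this question for two-layer ReLU networks with weight decay and Gaussian inputs. The tail comes from the way the network fits the noise. Below a critical penalty, a large network spends a definite amount $J$ of norm on the noise. Spreading this norm over $k$ neurons leaves a prediction error of order $J^2/k$, and no efficient arrangement of the neurons does better.

The paper makes two contributions.

- Firstly, for every subcritical weight decay we find the order of the error at every ratio $p/n$. The tail is proportional to $n/p$, and its constant lies between two explicit values.
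- Secondly, near the critical weight decay we find the whole curve in closed form. It has a single peak, at $p=\rho_*n$, and decreases from there on.

### 1.1 Related work

Width-independent upper bounds for norm-regularized networks are given by Jiao et al. (2023), Yang and Zhou (2024) and Zhan and Xia (2024). Exact double descent curves are known for models that are linear in the trained parameters; see Hastie et al. (2022), Mei and Montanari (2022) and Adlam and Pennington (2020).

For trained features, the closest results come from statistical physics. Montanari and Urbani (2025) take the same limits as we do. They study gradient flow by dynamical mean field theory, after replacing the network by a Gaussian process. Martin et al. (2026) and Girardin et al. (2026) study quadratic activations. The latter predict the two orders $p/n$ and $n/p$ for the global minimizer by a replica-symmetric calculation, and leave the proof open because the width constraint is nonconvex. Theorem 1 proves these orders for the ReLU activation.

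Several tools are borrowed. The spin glass ground state formula is due to Chen and Sen (2017) and Jagannath and Tobasco (2017). Hessian ascent, and the use of many orthogonal replicas to improve concentration, come from Subag (2018, 2021). Lemma 1 combines the interpolation of Nourdin et al. (2014) with the second order Poincaré idea of Chatterjee (2009); see Montanari and Saeed (2022) for universality with fixed features. Koehler et al. (2021) obtained sharp generalization bounds for linear models from the inequality of Gordon (1985). Greedy fitting goes back to Jones (1992) and Barron (1993). We do not know a reference for the decoupling inequality in Proposition 2.

### 1.2 Notations

We write $\|\cdot\|$ for the Euclidean or operator norm, and $\|\cdot\|_q$ for the $L^q$ norm under the standard Gaussian measure. The sample average is $\mathbb E_n$, with inner product $\langle\cdot,\cdot\rangle_n$ and norm $\|\cdot\|_n$. The variable $Z$ is standard normal. A *frame* is a matrix with orthonormal columns.

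We take $n=\gamma d$ and let first $d\to\infty$ and then $\gamma\to\infty$. The symbols $o(1)$, $o_P(1)$, $O_P(1)$ and the words "with high probability" refer to this iterated limit. Constants $c,C>0$ do not depend on $d$ or $\gamma$ and may change between lines.

## 2 Large neural networks for least squares regression

Let $\mathcal{NN}_k$ be the class of networks
$$f(x)=a_0+\sum_{j=1}^k a_j(w_j\cdot x-b_j)_+,\qquad\text{with norm}\quad J(f):=\sum_{j=1}^k|a_j|\,\|w_j\|.$$
Such a network has $p:=kd$ first-layer weights. Given an i.i.d. sample $\{(X_i,Y_i)\}_{i=1}^n$, let $\hat m\in\mathcal{NN}_k$ minimize
$$\frac1n\sum_{i=1}^n(Y_i-f(X_i))^2+\frac\lambda2\sum_{j=1}^k(a_j^2+\|w_j\|^2),\tag{1}$$
up to an optimization error $o_P(1)$. By rescaling each neuron, this is equivalent to minimizing $\|Y-f\|_n^2+\lambda J(f)$.

**Assumption 1.** $X\sim N(0,I_d)$ and $Y=m(X)+\varepsilon$. The noise is independent of $X$ and has a fixed law with mean zero and variance $\sigma^2\in(0,\infty)$.

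**Assumption 2.** The function $m$ is a network of any width with $J(m)\le C_0$, or an $L^2$ limit of such networks. The constant $C_0$ is fixed.

Four constants appear in the results:
$$\kappa:=\frac{\sqrt2\,\Gamma(3/4)}{\Gamma(1/4)}=0.4779\ldots,\qquad v:=\frac{\pi-2}{4\pi},\qquad \rho_*:=\frac{v}{\kappa^2},\qquad \lambda_c:=2\kappa\sigma\sqrt{\frac dn}.$$

**Assumption 3.** The width $k$ depends only on $\gamma$, and $p/n=k/\gamma\to\rho\in(0,\infty)$. The penalty is $\lambda=\tau\lambda_c$ for a fixed $\tau>0$.

For any fixed $M>0$, we measure the prediction error by $R_M(\hat m-m)$, where
$$R_M(h):=\mathbb E_X\min\{h(X)^2,M^2\}.$$
Put $c_M:=(1+\sqrt{1+M^2/\sigma^2})/2$.

**Theorem 1 (Tail law of large neural networks).** *Suppose Assumptions 1–3 hold. If $\tau\ge1$, then $R_M(\hat m-m)=o_P(1)$ for every $\rho$. If $\tau<1$, the following hold.*

*(a) There are $c,C>0$, depending only on $\tau$ and $M/\sigma$, such that with high probability*
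$$c\,\sigma^2\min\{\rho,1/\rho\}\le R_M(\hat m-m)\le C\sigma^2\min\{\rho,1/\rho\}.$$

*(b) For every $\delta>0$ and all sufficiently large $\rho$, with high probability*
$$(1-\delta)(1-\tau)^2\,\frac{\sigma^2\rho_*}{\rho}\le R_M(\hat m-m)\le(1+\delta)\,4c_M(1-\sqrt\tau)^2\,\frac{\sigma^2\rho_*}{\rho}.$$

The two constants in (b) differ by a factor of at most $4c_M$, however small the weight decay is. Near the critical penalty we obtain the exact value, at all widths.

**Theorem 2 (Exact error curve).** *Suppose Assumptions 1–3 hold. For every $\delta,\rho_0,M>0$ there is $\tau_0<1$ such that, for all $\tau\in(\tau_0,1)$ and $\rho\ge\rho_0$, with high probability*
$$|R_M(\hat m-m)-\mathcal R|\le\delta\mathcal R,\qquad \mathcal R:=\sigma^2(1-\tau)^2\frac{\rho\rho_*}{(\rho+\rho_*)^2}.$$

The curve $\mathcal R$ increases to the height $\sigma^2(1-\tau)^2/4$ at $\rho=\rho_*$ and is strictly decreasing afterwards. It does not depend on $m$, and it is present even when $m=0$. So the second descent is not caused by better approximation of $m$. Nor is the peak caused by interpolation, since the training error is close to $\sigma^2$ in this range of $\tau$.

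Suppose that $m$ is bounded and that predictions are truncated at a fixed level above this bound, as is usual in nonparametric regression. The resulting mean squared error lies between $R_{M}$ and $R_{M'}$ for two constants $M,M'$. Hence Theorems 1(a) and 2 hold for it as stated.

The results have the following limitations. They concern global minimizers, not a training algorithm. Without truncation, we prove only the lower bounds. For fixed $\tau<1$, the exact tail constant remains open. Finally, errors that vanish as $n/d\to\infty$ are invisible in our limit, so we do not determine the height of the final plateau.

### 2.1 Connection to spin glasses

For a unit vector $w$, let $\psi_{w,b}$ be the neuron $(w\cdot x-b)_+$ minus its $L^2$ projection on the affine functions. In particular,
$$\psi_w(x):=\psi_{w,0}(x)=\tfrac12\big(|w\cdot x|-\sqrt{2/\pi}\big),\qquad\|\psi_w\|_2^2=v.$$
Let $H$ be the centered Gaussian process on $L^2$ with $\mathbb EH(f)H(g)=\langle f,g\rangle$. It models the correlation of a function with the noise. The field $w\mapsto H(\psi_{w,b})$ is a spherical spin glass, and $\kappa$ is its largest ground state energy.

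**Proposition 1.** *As $d\to\infty$, the following hold.*

*(i) $d^{-1/2}\sup_{w,b}|H(\psi_{w,b})|\to\kappa$ in $L^2$.*

*(ii) Fix $N$ and $\delta>0$. With probability tending to one, there are orthonormal $w_1,\dots,w_N$ with $H(\psi_{w_j})\ge(\kappa-\delta)\sqrt d$ for all $j$.*

*(iii) For every $\theta>0$ there is $\theta'>0$ with the following property. With probability tending to one, there is a set $\mathcal N$ of at most $e^{\theta d}$ unit vectors such that $|H(\psi_{w,b})|\ge(\kappa-\theta')\sqrt d$ implies $|b|\le\theta$ and $\operatorname{dist}(w,\mathcal N)\le\theta$.*

A network with $k$ orthogonal neurons $\psi_{w_j}$ and coefficients $\pm J/k$ has squared $L^2$ norm $vJ^2/k$. Networks with cancelling neurons can have a much smaller norm, and we must show that they fit the noise less well. The next result allows us to give each neuron its own independent field. By Proposition 1(iii), near-optimal neurons of independent fields are nearly orthogonal.

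**Proposition 2 (Decoupling inequality).** *For $j\le k$, let $S_j$ be a finite set of pairs $(f_j,c_j)\in L^2\times\mathbb R$. Let $H_1,\dots,H_k$ be independent copies of $H$. For every $u>0$,*
$$\mathbb E\max_{S_1\times\dots\times S_k}\Big\{\sum_j\big(H(f_j)-c_j\big)-u\Big\|\sum_jf_j\Big\|_2^2\Big\}\le\mathbb E\max_{S_1\times\dots\times S_k}\Big\{\sum_j\big(H_j(f_j)-c_j\big)-u\Big\|\sum_jf_j\Big\|_2^2\Big\}.$$

By monotone convergence, the inequality extends to the separable families used below.

## 3 Proofs

By rescaling, assume $\sigma=1$. Put
$$\nu:=\rho/\rho_*,\qquad s(f):=\kappa J(f)/\sqrt\gamma,\qquad L_M(h):=\mathbb E\sqrt{1+\min\{h(X)^2,M^2\}}.$$
Then $\lambda J(f)=2\tau s(f)$. In Sections 3.2–3.4, $k$ is any sequence with $k/\gamma\to\rho$. We use Gaussian concentration freely, together with the fact that the design matrix has norm at most $2\sqrt n$ with high probability.

### 3.1 Prerequisite for Gaussian processes

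Split $x=(u,y)$ into two groups of coordinates, and let $g(u,t)$ be square integrable and Lipschitz in $t$. On the unit sphere, the field $w\mapsto H(g(u,w\cdot y))$ has covariance $\xi(w\cdot w')$. By the Hermite expansion, $\xi$ is a power series with nonnegative coefficients and $\xi'(1)=\|\partial_tg\|_2^2$. Since $\xi(1)-\xi(q)\le\xi'(1)(1-q)$, the Sudakov–Fernique inequality gives
$$\mathbb E\sup_wH(g(u,w\cdot y))\le\sqrt d\,\|\partial_tg\|_2.\tag{2}$$

Next, the Gaussian Poincaré inequality gives
$$\|\psi_{w,b}-\psi_{w',b'}\|_2\le\|w-w'\|+|\mathbb P(Z>b)-\mathbb P(Z>b')|^{1/2}.\tag{3}$$
So the functions $\psi_{w,b}$ have a $\delta$-net of size $(C/\delta)^{d+2}$. By Dudley's bound, the supremum over pairs of these functions satisfies
$$\mathbb E\sup_{\|\psi-\psi'\|_2\le\delta}|H(\psi-\psi')|\le C\sqrt{\delta d}.\tag{4}$$

*Proof of Proposition 1.* We use the following theorem of Chen and Sen (2017) and Jagannath and Tobasco (2017, equation (1.2.3)). Let $\xi(q)=\sum_{j\ge2}\xi_jq^j$ be a polynomial with nonnegative coefficients. The maximum of a centered Gaussian field on $S^{d-1}$ with covariance $\xi(w\cdot w')$, divided by $\sqrt d$, converges to
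$$\min_\phi\frac12\int_0^1\Big(\xi''\phi+\frac1\phi\Big)dq.$$
The minimum is over continuous, nonnegative, nonincreasing, concave functions $\phi$.

Let $\xi_b$ be the covariance function of $H(\psi_{w,b})$. Its series starts at degree two. The second derivative of $(t-b)_+$ is the point mass at $b$, so $\xi_b''$ is a bivariate normal density:
$$\xi_b''(q)=\frac{e^{-b^2/(1+q)}}{2\pi\sqrt{1-q^2}}\le e^{-b^2/2}\xi_0''(q),\qquad\int_0^1\sqrt{\xi_0''(q)}\,dq=\kappa.$$
By (2), deleting the Hermite components above a large fixed degree changes the field uniformly by an arbitrarily small multiple of $\sqrt d$. Apply the theorem to the truncated field with $\phi=e^{b^2/4}\sqrt{2\pi}(1-q^2)^{1/4}$. Using (4) and a finite net of values of $b$, we obtain
$$\limsup_d\ d^{-1/2}\,\mathbb E\sup_{w,\,|b|\ge\theta}|H(\psi_{w,b})|\le e^{-\theta^2/4}\kappa,\qquad\theta\ge0.\tag{5}$$

For (ii) we follow Subag (2021). Take $b=0$ and extend the truncated field to the unit ball as a polynomial with covariance $\xi(w\cdot w')$. Its third derivatives are uniformly $O(\sqrt d)$ with probability tending to one. At a fixed $w$, its Hessian on $w^\perp$ is a GOE matrix with off-diagonal variance $\xi''(\|w\|^2)$. By concentration around the semicircle law, at least $cd$ eigenvalues exceed $(2\sqrt{\xi''(\|w\|^2)}-\delta')\sqrt d$, except with probability $e^{-cd^2}$. Here $\delta'>0$ is arbitrary and $c$ depends on it. A net of the ball makes this statement uniform in $w$.

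Walk from the origin to the sphere in $l$ steps of length $l^{-1/2}$. Choose each step in the span of these eigenvectors, orthogonal to the current gradient and to all earlier steps. By Taylor's formula, the final value is at least
$$\sqrt d\,\Big(\frac1l\sum_{i<l}\sqrt{\xi''(i/l)}-\delta'-Cl^{-1/2}\Big).$$
Repeat the walk $N$ times, staying orthogonal to the earlier walks. This proves (ii), and with (5) it proves (i).

For (iii), by (3)–(5) it suffices to cover $G=\{w:H(\psi_w)\ge(\kappa-t^2)\sqrt d\}$ for some small $t>0$, and the same set for $-H$. Let $H'$ be an independent copy of $H$. Since $H+tH'$ has the law of $\sqrt{1+t^2}H$, part (i) gives $\sup_GH'(\psi_w)\le2t\sqrt d$ with probability tending to one. By concentration, $\mathbb E[\sup_GH'(\psi_w)\mid H]\le3t\sqrt d$ with probability tending to one.

The quadratic term of $\xi_0$ shows that $\|\psi_w-\psi_{w'}\|_2\ge c\min_\pm\|w\pm w'\|$. By Sudakov's inequality, $G$ has a $\theta$-net of size $2e^{Ct^2d/\theta^2}$. Take $t$ small. ∎

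*Proof of Proposition 2.* Replace $H_j$ by $\sqrt tH+\sqrt{1-t}H_j$, and the maximum by $\mu^{-1}\ln\sum\exp(\mu\,\cdot)$. Call the expectation $\varphi(t)$. Put $f_{-j}=\sum_{i\ne j}f_i$. Gaussian integration by parts gives
$$\varphi'(t)=\frac\mu2\,\mathbb E\sum_j\Big(\mathbb E_P\langle f_j,f_{-j}\rangle-\mathbb E_{P_j}\langle f_j,f_{-j}\rangle\Big).$$
Here $P$ is the Gibbs measure on $S_1\times\dots\times S_k$. The measure $P_j$ is the product of its marginal on $S_j$ and its marginal on the remaining factors.

The function $\ln(P/P_j)$ equals $-2\mu u\langle f_j,f_{-j}\rangle$, plus a function of the $j$-th factor, plus a function of the remaining factors. Since $P$ and $P_j$ have the same two marginals,
$$0\le\sum(P-P_j)\ln\frac P{P_j}=-2\mu u\Big(\mathbb E_P\langle f_j,f_{-j}\rangle-\mathbb E_{P_j}\langle f_j,f_{-j}\rangle\Big).$$
Thus $\varphi(1)\le\varphi(0)$. Let $\mu\to\infty$. ∎

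The next lemma replaces nonlinear functions of the data by Gaussian variables.

**Lemma 1.** *Let $y_1,\dots,y_n$ be independent standard Gaussian vectors, and let $|\mathcal T|\le e^{An}$ with $A\ge1$. For $t\in\mathcal T$, let $f_{it}(y_i)$ be centered smooth functions with $\|\nabla f_{it}\|\le L_1$ and $\|\nabla^2f_{it}\|\le L_2$. Let $(G_{it})_t$, $i\le n$, be independent centered Gaussian vectors with the same covariances as $(f_{it})_t$. If $|\ell_i'|,|\ell_i''|\le D$ and $\vartheta:=A^{3/2}L_1L_2\le1$, then*
$$\Big|\mathbb E\min_t\frac1n\sum_i\ell_i(f_{it})-\mathbb E\min_t\frac1n\sum_i\ell_i(G_{it})\Big|\le C(D)\sqrt\vartheta.$$

*Proof.* For centered $f$, the Gaussian covariance identity reads $\mathbb E[f\Phi]=\mathbb E[\mathcal Df\cdot\nabla\Phi]$, where
$$\mathcal Df(y)=\int_0^1\mathbb E_{y'}\nabla f\big(qy+\sqrt{1-q^2}\,y'\big)\,dq.$$
The function $\Gamma_{itt'}=\mathcal Df_{it}\cdot\nabla f_{it'}-\mathbb Ef_{it}f_{it'}$ is centered and $2L_1L_2$-Lipschitz. Concentration and a union bound give
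$$\mathbb E\max_{t,t'}\frac1n\sum_i|\Gamma_{itt'}|\le CL_1L_2\sqrt A.$$

The function $\Psi(z)=-(\mu n)^{-1}\ln\sum_t\exp(-\mu\sum_i\ell_i(z_{it}))$ is within $A/\mu$ of the minimum. In terms of its Gibbs weights $P_t$,
$$|\partial_{it}\partial_{it'}\Psi|\le n^{-1}(D+\mu D^2)\big(P_t\mathbb 1\{t=t'\}+P_tP_{t'}\big).$$
Along $z=\sqrt qf+\sqrt{1-q}\,G$, the derivative of $\mathbb E\Psi(z)$ in $q$ equals $\frac12\mathbb E\sum_{i,t,t'}\Gamma_{itt'}\,\partial_{it}\partial_{it'}\Psi$. The total error is therefore at most $A/\mu+C(1+\mu)L_1L_2\sqrt A$. Take $\mu=A/\sqrt\vartheta$. ∎

### 3.2 Generalization error with the sharp constant

Fix $K$. A *profile* is a network $F$ on $\mathbb R^k$ with $k$ neurons and unit weights $w_j$ such that
$$J(F)\le K\sqrt\gamma,\qquad\|F\|_1\le K,$$
and $\Sigma:=\sum_j|a_j|w_jw_j^\top$ is diagonal with nonincreasing entries. Every member of $\mathcal{NN}_k$ satisfying these two bounds equals $F(O^\top x)$ for a profile $F$ and a $d\times k$ frame $O$.

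Let $r=\lceil\gamma/\ln^2\gamma\rceil$, and write the argument of $F$ as $(u,z)\in\mathbb R^r\times\mathbb R^{k-r}$. Let $\bar F(u)$ and $V_F(u)$ be the conditional mean and variance of $F$ given $u$. For a $(d-r)\times(k-r)$ frame $U$, put $F_U(u,y)=F(u,U^\top y)$. Define the Gaussian complexity
$$\mathcal G(F):=\limsup_{d\to\infty}\ n^{-1/2}\,\mathbb E\sup_UH(F_U).$$
This definition also makes sense for other functions on $\mathbb R^k$, and $\mathcal G$ is subadditive.

Let $\omega=\gamma^{-2/5}$. Obtain $F^\omega$ by convolving each ReLU with a smooth symmetric density that is supported on $[-\omega,\omega]$ and bounded by $1/\omega$. Each neuron changes by at most $\omega$, and only in a slab of width $2\omega$. By the VC inequality, the largest empirical measure of such a slab has expectation at most $\omega+C\gamma^{-1/2}\le C\omega$. With $J=J(F)$, this and (2) give
$$\|F^\omega-F\|_2\le J\omega^{3/2},\qquad\mathbb E\sup_O\mathbb E_n|F^\omega-F|(O^\top X)\le CJ\omega^2,\qquad\mathcal G(F^\omega-F)\le J\sqrt{\omega/\gamma}.\tag{6}$$
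All three bounds are $o(1)$.

On the $z$-coordinates, $\Sigma$ has norm at most $J/r$. Hence
$$\|\nabla_zF^\omega\|\le\frac J{\sqrt r}\le K\ln\gamma,\qquad\|\nabla_z^2F^\omega\|\le\frac J{r\omega}\le K\gamma^{-1/10}\ln^2\gamma.\tag{7}$$
Apply Lemma 1 conditionally on $u$, with one sample and one index. Together with (6) and a smoothing of $\ell$, it shows that for every fixed bounded Lipschitz function $\ell$,
$$\mathbb E\ell(F)=\mathbb E\ell\big(\bar F(u)+\sqrt{V_F(u)}\,Z\big)+o(1),\tag{8}$$
uniformly over profiles. Here we used that conditional means and standard deviations are 1-Lipschitz functions of $F$ in $L^2$.

**Proposition 3.** *Let $\mathcal F$ be a nonrandom set of profiles, depending on $\gamma$ but not on $d$. Then*
$$\sup_{F\in\mathcal F,\ O}\big\{L_M(F)-\|\varepsilon-F(O^\top X)\|_n\big\}\le\sup_{F\in\mathcal F}\mathcal G(F)+o_P(1).$$

*Proof.* Let $\chi(t)=T\tanh(t/T)$ and $g_T(t)=(\mathbb E\chi(\varepsilon-t)^2)^{1/2}$. As $T\to\infty$, $g_T(t)$ increases to $\sqrt{1+t^2}$ locally uniformly. Also $g_T(t)\ge\frac12\chi(|t|-2)$ by Chebyshev's inequality. So for any $\delta>0$ and large $T$, we have $\mathbb Eg_T(F)\ge L_M(F)-\delta$ for all $F$. Since $|\chi(t)|\le|t|$, it suffices to fix $T$ and bound
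$$\mathbb Eg_T(F)-\|\chi(\varepsilon-F(O^\top X))\|_n.$$

**Step 1. Fixing the profile and the first $r$ directions.** For fixed $\gamma$, the profiles are totally bounded in the norm $\sup_x|F(x)|/(1+\|x\|^2)$, by the Arzelà–Ascoli theorem. With high probability, $\mathbb E_n\|O^\top X\|^2\le4k$ for all $O$. Since $\chi^2$ and $g_T$ are Lipschitz, we may replace $\mathcal F$ by a finite subset that does not depend on $d$. Fix one of its members $F$. The estimates below are uniform in $F$.

Write $O=(O_1,O_2)$, where $O_1$ has $r$ columns, and put
$$\Xi(O_1)=\min_{O_2}\mathbb E_n\chi^2(\varepsilon-F(O^\top X)).$$
Its law does not depend on $O_1$. By McDiarmid's inequality, it falls $\delta$ below its mean with probability at most $e^{-2n\delta^2/T^4}$.

The frames $O_1$ have a $1/\gamma$-net in operator norm of size $(C\gamma)^{rd}\le e^{Cn/\ln\gamma}$. When $O_1$ moves to the net, $O_2$ can be moved by $C/\gamma$ so that $O$ remains a frame. The fitted values then change by at most $CJ/\gamma$ in $\|\cdot\|_n$. Thus, for large $\gamma$, we have $\min_{O_1}\Xi(O_1)\ge\mathbb E\Xi-2\delta$ with probability tending to one as $d\to\infty$. It remains to prove
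$$\sqrt{\mathbb E\Xi}\ge\mathbb Eg_T(F)-\mathcal G(F)-o(1).\tag{9}$$

**Step 2. Passing to Gaussian variables.** Let $O_1$ consist of the first $r$ coordinate vectors, and write $X_i=(u_i,y_i)$. Let $u\mapsto[u]$ take finitely many values and satisfy $\mathbb E\|u-[u]\|^2\le\gamma^{-4}$. Put $F^*(u,z)=F^\omega([u],z)$. The three quantities in (6) remain $o(1)$ with $F^*$ in place of $F^\omega$, and (7) still holds.

Restrict $U$ to a $1/\gamma$-net $\mathcal T$, with $\ln|\mathcal T|\le Cn\ln\gamma$. Condition on all $(u_i,\varepsilon_i)$ and put $e_i=\varepsilon_i-\bar F^*(u_i)$. By (7), Lemma 1 applies with $\vartheta\le C\gamma^{-1/10}\ln^5\gamma$. It gives
$$\mathbb E\Xi=\mathbb E\min_{U\in\mathcal T}\|\chi(e-G(U))\|_n^2+o(1).\tag{10}$$
Here the $G_i(\cdot)$ are conditionally independent centered Gaussian processes. Split the sample into blocks $I$ according to the value of $[u_i]$. Within a block, these processes have a common covariance $K_I(U,U')$, and $K_I(U,U)=V_I$ does not depend on $U$.

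**Step 3. Gordon's inequality.** Let $\mathcal A$ be the set of $\alpha\in\mathbb R^n$ with $\|\alpha_I\|^2=|I|$ for every block. Put
$$|z|_*:=\max_{\alpha\in\mathcal A}\langle\alpha,z\rangle_n=n^{-1}\sum_I|I|^{1/2}\|z_I\|\le\|z\|_n.$$
The function $\Lambda(z)=|\chi(e-z)|_*$ is 1-Lipschitz for this norm. Hence
$$\min_U\Lambda(G(U))=\min_{U,z}\max_{\alpha\in\mathcal A}\big\{\Lambda(z)-\langle\alpha,z\rangle_n+\langle\alpha,G(U)\rangle_n\big\}.$$

Take independent centered Gaussian processes $G_I'$ with covariance $K_I$, independent variables $g_i\sim N(0,V_I)$ for $i\in I$, and an independent $Z$. Compare the two processes
$$\alpha\cdot G(U)+\Big(\sum_I|I|V_I\Big)^{1/2}Z\qquad\text{and}\qquad\alpha\cdot g+\sum_I|I|^{1/2}G_I'(U).$$
The covariance of the first minus that of the second is
$$\sum_I\big(|I|-\alpha_I\cdot\alpha_I'\big)\big(V_I-K_I(U,U')\big).$$
This is nonnegative, and it vanishes when $U=U'$. Under these two conditions, Gordon's (1985) theorem says that the min–max of the first process, with any deterministic shift, stochastically dominates that of the second. Therefore
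$$\mathbb E\min_U\Lambda(G(U))\ge\mathbb E\Lambda(g)-\frac1n\mathbb E\max_U\sum_I|I|^{1/2}G_I'(U).$$

As $d\to\infty$, each of the finitely many proportions $|I|/n$ converges to its probability $\pi_I$. The process $\sum_I\sqrt{\pi_I}\,G_I'(U)$ has the law of $H(F_U^*-\bar F^*)$. So the subtracted term has upper limit at most $\mathcal G(F^*)\le\mathcal G(F)+o(1)$. By the law of large numbers, Jensen's inequality and (8),
$$\lim_d\mathbb E\Lambda(g)=\mathbb E_u\Big(\mathbb E_{\varepsilon,Z}\,\chi^2\big(\varepsilon-\bar F^*-\sqrt{V_{F^*}}Z\big)\Big)^{1/2}\ge\mathbb Eg_T(F)-o(1).$$
Together with (10) and Jensen's inequality, this proves (9). ∎

### 3.3 Gaussian complexity of networks with small prediction error

**Proposition 4.** *Fix $s,R>0$ and $\delta\in(0,1)$. The following bounds hold uniformly over profiles with $s(F)\le s$.*

*(i) $\mathcal G(F)\le s+o(1)$.*

*(ii) If $R_M(F)\le R$, then $\mathcal G(F)\le(\delta+3\sqrt R/M)\,s+C(\delta)\sqrt{\nu R}+o(1)$.*

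*(iii) There is $\eta>0$, depending only on $\delta$, such that if $s^2/\nu\le\eta$ and $R_\delta(F)\le(1-\delta)s^2/\nu$, then $\mathcal G(F)\le(1-\eta)s+o(1)$.*

*Proof.* We have $\|F\|_2\le\|F\|_1^{1/3}\|F\|_4^{2/3}\le C\gamma^{1/3}$, because $F$ is $K\sqrt\gamma$-Lipschitz. So the affine part of $F$ has complexity $O(\gamma^{-1/6})$. The remaining part is $\sum_ja_j\psi_{w_j,b_j}$, and Proposition 1(i) gives (i).

**Step 1. From truncated error to an $L^2$ norm.** For $\zeta>0$, put $B=\{u:V_F(u)>\zeta\}$ and $W=\mathbb E\min\{V_F,\zeta\}$. Then $\mathbb P(B)\le W/\zeta$. Shifting a centered normal variable increases its truncated second moment. So (8) and concavity give
$$W\cdot\mathbb E\min\{Z^2,M^2/\zeta\}\le R_M(F)+o(1).\tag{11}$$

Let $\Pi$ be the orthogonal projection onto the functions that vanish for $u\in B$, have conditional mean zero given $u$, and are orthogonal to all linear functions. It annihilates affine functions, and $\|\Pi F\|_2^2\le W$. The difference $F-\Pi F$ is the sum of $\bar F(u)$, of $(F-\bar F)\mathbb 1_B$, and of $\mathbb 1_{B^c}$ times a linear function of $z$. The last term has $L^2$ norm at most $\sqrt\zeta$. Applying (2) to it and to each neuron gives
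$$\mathcal G(F)\le\mathcal G(\Pi F)+(s/\kappa)\sqrt{\mathbb P(B)}+o(1).\tag{12}$$

**Step 2. Proof of (ii).** Take $\zeta=M^2$, so that $W\le2R+o(1)$. Divide the frames $U$ into $(C/\delta')^{k(d+2)}$ cells, within each of which every neuron varies by at most $\delta'$ in $L^2$. Choose one frame from each cell.

The expected maximum of $H(\Pi F_U)$ over these frames is at most $C(\delta')\sqrt{kdW}$. By Jensen's inequality, (4) also holds for $H\circ\Pi$. So the largest variation within a cell has expectation at most $CJ(F)\sqrt{\delta'd}$. Take $\delta'$ small and use (12).

**Step 3. Decoupling the neurons.** We turn to (iii), so that $M=\delta$. Put $J_0=s\sqrt\gamma/\kappa$ and note that $vJ_0^2/k\to s^2/\nu$. Choose $\zeta$, depending only on $\delta$, so that the second factor in (11) is at least $1-\delta/4$. For large $\gamma$,
$$\|\Pi F\|_2^2\le(1-\delta/2)\,vJ_0^2/k,\qquad\mathbb P(B)\le\eta/\zeta.\tag{13}$$

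Let $\theta>0$ be small in terms of $\delta$. Take $\theta'<\kappa$ from Proposition 1(iii), put $t=\theta\theta'$, and require $\eta\le\theta\zeta$. Consider all $f=\sum_{j\le k}a_j\psi_j$ on $\mathbb R^d$, with $|a_j|\le1$ and $\psi_j=\psi_{w_j,b_j}$. Define
$$\Theta:=\mathbb E\sup_f\Big\{\frac{H(\Pi f)}{\sqrt d}-(\kappa-t)\sum_j|a_j|-\frac{tk}{2v}\|\Pi f\|_2^2\Big\}.$$
We claim that
$$\limsup_d\Theta\le\frac t2\Big(1+\frac\delta4\Big).\tag{14}$$
Assume this for the moment, and take $f$ to be the nonlinear part of $F_U/J_0$. Then (13) gives $\mathcal G(\Pi F)\le(s/\kappa)(\kappa-t\delta/8)$. By (12), part (iii) follows for sufficiently small $\eta$.

To prove (14), apply Proposition 2 to the vectors $a_j\Pi\psi_j$. Then add the independent centered fields $a_jH_j(\psi_j-\Pi\psi_j)$, which can only increase the expected supremum. We obtain
$$\Theta\le\mathbb E\sup_f\Big\{\sum_j\Big(\frac{a_jH_j(\psi_j)}{\sqrt d}-(\kappa-t)|a_j|\Big)-\frac t2Y_f^2\Big\},\qquad Y_f:=\sqrt{k/v}\,\|\Pi f\|_2.\tag{15}$$

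**Step 4. Near-optimal neurons are nearly orthogonal.** Realize each $H_j$ by applying an independent uniform rotation to an independent copy of $H$. Then the sets $\mathcal N_j$ of Proposition 1(iii) are independently and uniformly rotated.

For a list of unit vectors $w_1',\dots,w_l'$ with $l\le k$, let $D_i$ be the distance from $w_i'$ to the span of the first $r$ coordinate vectors and $w_1',\dots,w_{i-1}'$. Suppose the vectors are independent and uniform. Conditionally on the earlier ones, $d(1-D_i^2)$ is dominated in convex order by a $\chi^2_{r+i-1}$ variable. Hence
$$\mathbb E\exp\Big(\frac d4\sum_{i\le l}(1-D_i^2)\Big)\le2^{k^2}.$$
There are at most $k^le^{\theta ld}$ lists of length $l$ drawn from distinct sets $\mathcal N_j$. By a union bound, with probability tending to one as $d\to\infty$, all such lists satisfy $\sum_{i\le l}(1-D_i^2)\le5\theta l$.

We work on this event and on the event that $\sup|H_j(\psi)|\le(\kappa+\theta t)\sqrt d$ for all $j$. By Proposition 1(i), the contribution of the complement to (15) vanishes as $d\to\infty$.

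Call $j$ *good* if $\operatorname{sgn}(a_j)H_j(\psi_j)\ge(\kappa-\theta')\sqrt d$. Let $J_g$ and $J_b$ be the sums of $|a_j|$ over the good and the remaining indices. The sum over $j$ in (15) is at most
$$t\big[(1+\theta)J_g-(1/\theta-1)J_b\big].\tag{16}$$

For a good index, $|b_j|\le\theta$ and $w_j$ is within $\theta$ of some $w_j'\in\mathcal N_j$. Order the good indices by decreasing $|a_j|$. Apply Gram–Schmidt to the first $r$ coordinate vectors followed by the $w_j'$. This produces orthonormal vectors $e_j$, orthogonal to the $u$-coordinates, with $\|w_j'-e_j\|^2\le2(1-D_j^2)$. For every $l$, the first $l$ distances $\|w_j-e_j\|$ therefore sum to at most $Cl\sqrt\theta$. Summation by parts gives
$$\sum_{j\text{ good}}|a_j|\,\|w_j-e_j\|\le C\sqrt\theta\,J_g.\tag{17}$$

**Step 5. A test function.** Let $\Psi=\sum_{j\text{ good}}\operatorname{sgn}(a_j)\psi_{e_j}$. The function $\Psi\mathbb 1_{B^c}$ lies in the range of $\Pi$ and has norm at most $\sqrt{kv}$.

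The Hermite expansion of $\psi_e$ starts at degree two. So $|\langle\psi_e,g\rangle|\le(e\cdot w)^2$ for every 1-Lipschitz ridge function $g$ with unit direction $w$. Apply this conditionally on $u$ and sum over the orthonormal $e_j$. This gives $|\mathbb E[\Psi\psi_{w,b}\mid u]|\le1$ for every neuron. For a good index, the same inequality and (3) give
$$\operatorname{sgn}(a_j)\langle\Psi,\psi_j\rangle\ge v-C\big(\|w_j-e_j\|+\sqrt\theta\big).$$
By (17) and $\mathbb P(B)\le\theta$,
$$Y_f\ge v^{-1}\langle\Psi\mathbb 1_{B^c},f\rangle\ge(1-C\sqrt\theta)J_g-CJ_b,$$
where $C$ is an absolute constant.

For small $\theta$, (16) is thus at most $t(1+C'\sqrt\theta)Y_f$. Maximizing over $Y_f$, the expression in (15) is at most $\frac t2(1+C'\sqrt\theta)^2$. This proves (14). ∎

**Corollary 1.** *Fix $K$. Uniformly over $h\in\mathcal{NN}_k$ with $s(h)\le K$ and $\|h\|_n\le K$, we have $\|h\|_1=O_P(1)$ and*
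$$L_M(h)\le\|\varepsilon-h\|_n+s(h)+o_P(1).$$

*Proof.* A neuron with unit weight is affine on the sample if $|b|>\max_i\|X_i\|$, and this maximum has expectation $O(\sqrt d)$. By contraction, the centered neurons therefore have Rademacher complexity $O(\gamma^{-1/2})$. Symmetrization and contraction show that $\mathbb Eh-\mathbb E_nh$ and $(\mathbb E-\mathbb E_n)|h-\mathbb Eh|$ are uniformly $O_P(1)$. This gives the first claim.

So, outside an event of arbitrarily small probability, all these networks have profiles for some larger value of $K$. Apply Propositions 3 and 4(i) to the classes $\{s(F)\le s\}$, with $s$ in a fine finite grid. ∎

### 3.4 Fitting the noise with restricted network norm

We first show that a good neuron exists for every residual vector, including one that depends on the data.

**Lemma 2.** *Fix $D$. Uniformly over $\alpha\in\mathbb R^n$ with $\|\alpha\|_n\le D$,*
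$$\sqrt\gamma\,\max_w\langle\alpha,\psi_w\rangle_n\ge\kappa\,\|\alpha\mathbb 1\{|\alpha|\le D\}\|_n-o_P(1).$$

*Proof.* Let $N=\lceil\gamma^2\rceil$. For a frame $O=(w_1,\dots,w_N)$, put $f_O=\sqrt\gamma N^{-1}\sum_j\psi_{w_j}$. The left side of the claim is at least $S(\alpha):=\max_O\langle\alpha,f_O\rangle_n$.

Each $f_O$ is $\sqrt{\gamma/N}$-Lipschitz, so $S(\alpha)$ is a $D/\sqrt{\gamma n}$-Lipschitz function of the design. With high probability, both $S$ and $\mathbb ES$ are $C\sqrt\gamma$-Lipschitz in $\alpha$. A union bound over a $1/\gamma$-net of size $(C\gamma)^n$ gives $\sup_\alpha|S(\alpha)-\mathbb ES(\alpha)|=o_P(1)$.

Each $f_O$ is centered, so by Jensen's inequality $\mathbb ES(\alpha)$ does not increase when some coordinates of $\alpha$ are set to zero. We may therefore assume that $|\alpha_i|\le D$ for all $i$.

Smooth the neurons as in (6), recenter them, and restrict $O$ to a $1/\gamma$-net. Lemma 1 applies with $\ell_i(z)=-\alpha_iz$ and
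$$A=\frac{CN\ln\gamma}{\gamma},\qquad L_1=\sqrt{\frac\gamma N},\qquad L_2=\frac{\sqrt\gamma}{N\omega},\qquad\vartheta=C\gamma^{-1/10}\ln^{3/2}\gamma.$$
The errors from smoothing and from the net are $o(1)$, by the slab bound, (2) and (4). Hence
$$\mathbb ES(\alpha)\ge\|\alpha\|_n\,n^{-1/2}\,\mathbb E\max_OH(f_O)-o(1)\ge\kappa\|\alpha\|_n-o(1),$$
where the last step is Proposition 1(ii). ∎

**Proposition 5.** *For every $s\in[0,1)$ there is a data-dependent $h\in\mathcal{NN}_k$ with $s(h)\le s+o(1)$ and*
$$\|\varepsilon-h\|_n\le1-s+\Delta_s+o_P(1),\qquad\Delta_s:=\frac{2(1-\sqrt{1-s})^2}{\nu}.$$

*Proof.* Let $l=k-2$ and
$$t_j=\big(1-(1-\sqrt{1-s})\,j/l\big)^2,\qquad a_j=\sqrt\gamma\,(t_j-t_{j+1})/\kappa.$$
Then $t_0=1$, $t_l=1-s$ and $\sum_{j<l}va_j^2/(2t_j)\le\Delta_s+o(1)$. We construct residual vectors $e_0=\varepsilon$ and $e_{j+1}=e_j-a_j\psi_{w_j}(X)$.

Since $\psi_w=\psi_{-w}$, we can choose signs so that $\|\sum_{i<j}a_iw_i\|^2\le\sum_ia_i^2=O(1)$ for all $j$. Two extra neurons represent this linear term. So $\sum_{i<j}a_i\psi_{w_i}$ lies in $\mathcal{NN}_k$, and its value of $s(\cdot)$ is at most $1-t_j+o(1)$. Corollary 1 gives $\|e_j\|_n\ge t_j-o_P(1)$, uniformly over all choices of the directions. (If the partial sum has empirical norm above $3$, this bound is trivial.)

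To prevent the residual from concentrating on a few observations, we use the potential
$$\Phi(e)=\|e\|_n+K_1\mathbb E_n(|e|-K_2)_+^2,$$
where first $K_1$ and then $K_2$ are chosen large. Its gradient for $\langle\cdot,\cdot\rangle_n$ is $\alpha=e/\|e\|_n+2K_1\operatorname{sgn}(e)(|e|-K_2)_+$. For $a\ge0$,
$$\Phi(e-a\psi_w)\le\Phi(e)-a\langle\alpha,\psi_w\rangle_n+\frac{a^2\|\psi_w\|_n^2}{2\|e\|_n}+K_1a^2\,\mathbb E_n\big[\psi_w^2\,\mathbb 1\{|e|+a|\psi_w|>K_2\}\big].\tag{18}$$

Suppose inductively that $\Phi(e_j)\le2+2/\nu$, and take $e=e_j$ and $a=a_j$. We bound the last three terms of (18).

- The norm $\|\alpha\|_n$ is bounded. On $\{|e|\le2K_2\}$, the entries of $\alpha$ are bounded and at least $|e|/\|e\|_n$ in modulus. Outside this set, $|e|\le2(|e|-K_2)_+$, and the latter has norm at most $C/\sqrt{K_1}$. So Lemma 2 provides $w_j$ with
$$a_j\langle\alpha,\psi_{w_j}\rangle_n\ge(t_j-t_{j+1})\big(1-C/\sqrt{K_1}-o_P(1)\big).$$
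- The sample covariance bound and contraction give $\sup_w|\|\psi_w\|_n^2-v|=o_P(1)$.
- The indicator selects a fraction at most $C/K_2^2$ of the sample. By a union bound on the norms of the corresponding submatrices of the design, the empirical mean in the last term is at most $C\ln K_2/K_2^2+o_P(1)$.

Also $\Phi(e_0)=1+K_1\mathbb E(|\varepsilon|-K_2)_+^2+o_P(1)$. Given $\delta\in(0,1)$, choose $K_1,K_2$ suitably and sum (18). With high probability, $\Phi(e_{j+1})\le t_{j+1}+\Delta_s+\delta$ at every step. This closes the induction, and the last step proves the claim. ∎

### 3.5 Proofs of Theorems 1–2

By Maurey's sampling argument (Barron, 1993), there is a nonrandom network $m_0$ with $k_0=\lceil\sqrt\gamma\rceil$ neurons such that $J(m_0)\le C_0$ and $\|m-m_0\|_2=o(1)$. Then also $\|m-m_0\|_n=o_P(1)$. The network $\hat h=\hat m-m_0$ has $k+k_0$ neurons. Write
$$\hat s=s(\hat h),\qquad e=\|\varepsilon-\hat h\|_n,\qquad\Delta=e-1+\hat s,\qquad R_M=R_M(\hat h),\qquad\beta=1-\tau.$$
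Then $R_M(\hat m-m)=R_M+o_P(1)$. In the rest of this section we omit additive $o_P(1)$ terms.

Compare $\hat m$ in (1) with $m_0+h$, where $h$ is given by Proposition 5 with $k-k_0$ neurons. For every fixed $s\in[0,1)$,
$$e^2+2\tau\hat s\le(1-s+\Delta_s)^2+2\tau s.\tag{19}$$
Subtracting $2\tau-\tau^2$ gives the equivalent form
$$(\beta-\hat s+\Delta)^2+2\tau\Delta\le(\beta-s+\Delta_s)^2+2\tau\Delta_s.\tag{20}$$
The choice $s=0$ shows that $e\le1$ and $\hat s\le1/(2\tau)$. So Corollary 1 applies, and for every $M$,
$$2\Delta\ge2\big(L_M(\hat h)-1\big)\ge R_M/c_M.\tag{21}$$

Next apply Proposition 3 with parts (ii) and (iii) of Proposition 4, over fine finite grids of values of $s$ and $R$. For every $\delta\in(0,1)$ this gives
$$L_M(\hat h)-e\le\big(\delta+3\sqrt{R_M}/M\big)\hat s+C(\delta)\sqrt{\nu R_M}.\tag{22}$$
It also gives the following implication with high probability, provided $\hat s$ is bounded away from zero:
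$$\hat s^2/\nu\le\eta/2\quad\text{and}\quad\Delta\le\eta\hat s/2\qquad\Longrightarrow\qquad R_\delta\ge(1-\delta)\hat s^2/\nu.\tag{23}$$
Indeed, if the conclusion failed, part (iii) would give $1-e\le(1-\eta)\hat s$, that is, $\Delta\ge\eta\hat s$.

*Proof of Theorem 1.* Suppose $\tau\ge1$. Then (19) with $s=0$, and $e^2\ge2e-1$, give $\Delta\le0$. So $R_M=o_P(1)$ by (21).

Now let $\tau<1$. Taking $s=\beta$ in (20) yields
$$(\beta-\hat s+\Delta)^2+2\tau\Delta\le\Delta_\beta^2+2\tau\Delta_\beta,\qquad\Delta_\beta=2(1-\sqrt\tau)^2/\nu.$$
By (21), $R_M\le c_M(2\Delta_\beta+\Delta_\beta^2/\tau)$. This is the upper bound in (b), and also the upper bound in (a) for $\nu\ge1$.

The same inequality shows that $\Delta=O(1/\nu)$ and $\hat s=\beta+O(\nu^{-1/2})$. For large $\nu$, (23) therefore applies with any fixed $\delta\le M$. It gives the lower bound in (b).

For the rest of (a), take $s=\beta\min\{\nu,1\}/8$ in (19). Then $\Delta_s\le\beta s/4$, and the right side of (19) is at most $1-\beta s$. Suppose that $3\sqrt{R_M}/M\le\tau/2$. Use $e^2\ge2e-1$, then (22) with $\delta=\tau/2$, and then (21). The result is
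$$\frac{R_M}{c_M}+\frac{\beta^2}8\min\{\nu,1\}\le C\sqrt{\nu R_M}.$$
Hence $c\min\{\nu,1/\nu\}\le R_M\le C\nu$.

If the supposition fails, the lower bound holds trivially. For the upper bound we may increase $M$, since $R_M$ increases with $M$. By (21) and $\Delta\le\hat s$, we have $R_M\le c_M/\tau$. So the supposition holds once $M$ is large in terms of $\tau$. ∎

*Proof of Theorem 2.* In this proof, constants depend only on $\rho_0$ and $M$. Put
$$s_*=\frac{\beta\nu}{1+\nu},\qquad\mathcal B=\frac{\beta^2}{1+\nu}.$$
Then $\mathcal R=s_*^2/\nu$ is comparable to $\mathcal B$. For every real $s$,
$$(\beta-s)^2+s^2/\nu=\mathcal B+(1+1/\nu)(s-s_*)^2.\tag{24}$$

We have $2\Delta_{s_*}=(1+O(\beta))s_*^2/\nu$. So the right side of (20) at $s=s_*$ is at most $(1+C\beta)\mathcal B$. It follows that $0\le\Delta\le C\mathcal B$ and
$$(\beta-\hat s)^2+2\Delta\le(1+C\beta)\mathcal B.\tag{25}$$
Since $\nu\ge\rho_0/\rho_*$, this gives $c\beta\le\hat s\le2\beta$ for small $\beta$.

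Fix a small $\delta<M$. For all sufficiently small $\beta\le\delta$, uniformly in $\nu$, the conditions of (23) hold. Moreover, the first inequality in (21) gives
$$2\Delta\ge(1-\delta^2)R_\delta+\frac{R_M-R_\delta}{\sqrt{1+M^2}}.$$
Insert this into (25), and use (24) and $\hat s^2/\nu\le C\mathcal B$. We obtain
$$\Big(1+\frac1\nu\Big)(\hat s-s_*)^2+(1-\delta^2)\Big(R_\delta-(1-\delta)\frac{\hat s^2}\nu\Big)+\frac{R_M-R_\delta}{\sqrt{1+M^2}}\le C\delta\mathcal B.$$
By (23), all three terms on the left are nonnegative. The first gives $\hat s=(1+O(\sqrt\delta))s_*$. The other two give
$$R_M=\frac{\hat s^2}\nu+O(\delta\mathcal B)=\big(1+O(\sqrt\delta)\big)\mathcal R.$$
Since $\delta$ is arbitrary, the theorem follows. ∎
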